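# Optimal Output Channels for Generalized Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an i.i.d. vector observed through a Gaussian matrix and a componentwise output channel, and ask which channel lets generalized approximate message passing (GAMP) reach a mean-squared error $D$ while conveying the least information. As the number $\delta$ of measurements per unknown grows, the least information per unknown tends to the mutual information of the scalar Gaussian channel with error $D$. This holds for every prior with six moments, and for a Gaussian prior it is Shannon's rate-distortion function. No outer code, power allocation or spatial coupling is used. With additive Gaussian noise, an explicit monotone nonlinearity approaches the corresponding energy limit.

We also determine the second-order term, including its constant. For a unit-variance prior, the optimal excess information is asymptotic to $\frac{D(1-D)}{2|\mathrm{mmse}'|}\frac{\log\log\delta}{\log\delta}$. The lower bound covers all output channels. It follows from a limit on how sharply the Fisher information in the state evolution of GAMP can bend.

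## I. Introduction

In many sensing and communication systems, the nonlinearity that follows a linear transform is chosen by the designer. We study this choice in the model of Rangan [1]. A vector $\mathbf x\in\mathbb R^n$ has i.i.d. components distributed as $X$, with mean zero and variance one. It is mixed into $\mathbf z=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries and $m/n\to\delta$. Each $z_i$ produces an output $y_i$ through a channel $p_{Y|Z}$, and GAMP estimates $\mathbf x$ from $(\mathbf y,\mathbf A)$.

With $Z\sim\mathcal N(0,1)$, the output channels convey $\delta I(Z;Y)$ nats per unknown. Channels with the same mutual information can be very different for GAMP. A channel with finite $I(Z;Y)$ that sees only $|Z|$, for example, leaves the state evolution at its starting point. We therefore define

$$R_\delta(D)=\inf\{\delta I(Z;Y):\ \text{sum-product GAMP reaches mean-squared error } D\},$$

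where the infimum is over all output channels. Section III makes "reaches" precise.

Let $N$ denote a standard normal variable, and let $\mathrm{mmse}(s)$ be the minimum mean-squared error (MSE) of $X$ given $\sqrt sX+N$. Fix $s$ by $\mathrm{mmse}(s)=D$, and put $R(D)=I(X;\sqrt sX+N)$. Our main result is that, as $\delta\to\infty$,

$$R_\delta(D)=R(D)+\left(\frac{D(1-D)}{2|\mathrm{mmse}'(s)|}+o(1)\right)\frac{\log\log\delta}{\log\delta}.\tag{1}$$

The analysis has three main features.

- *Arbitrary matching:* The channel enters the state evolution through a single nonincreasing curve. Every nonnegative, nonincreasing, integrable curve is a limit of such curves, so a channel can be matched to any prior.
- *A sharp price:* The match is slow for every design. Coming within $\varepsilon$ of $R(D)$ takes $\log\delta\sim c\,\varepsilon^{-1}\log\varepsilon^{-1}$, where $c$ is the constant in (1).
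- *An explicit nonlinearity:* For $y_i=f(z_i)+w_i$ with standard Gaussian noise, the infimum of the energy per unknown is $2R(D)$. It is approached by a thresholded sigmoid written in terms of the mmse function.

### A. Prior Work

GAMP and its state evolution (SE) were introduced in [1], and the SE was proved in [2]; see also [3]. The sum-product SE is optimal among first-order methods [4]. The mutual information and optimal error for a given channel were found in [5]. These works take the channel as given.

Matching two transfer curves, and reading the loss as the area between them, comes from EXIT charts [6]. Area formulas for generalized linear models appear in [7]. Existing AMP schemes that approach capacity act on the input or on the matrix. They use an outer code [8], [9], or sparse superposition with power allocation [10], [11]. Spatial coupling lets GAMP achieve capacity with superposition codes [12] and the optimal error for a given channel [13]. Here the prior is prescribed and the matrix is i.i.d. Joseph and Barron [10] achieve a gap of order $\log\log M/\log M$ in the section size $M$, and the leveling used in their work has a counterpart in Appendix B.

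On the output side, Kamilov, Goyal and Rangan [14] optimize quantizers numerically through the SE. Bereyhi *et al.* [15] use the replica method to show that strictly nonlinear random fields attain capacity under optimal inference. The function $R(D)$ is the additive rate-distortion function of Zamir and Berger [16]. Kipnis and Reeves [17] relate random spherical codes to the same Gaussian test channel. We know of no earlier solution of the optimization over all output channels for a prescribed prior and error, nor of a second-order converse.

Our constructions borrow the rare large pulses of flash signaling [18] and the all-or-nothing behavior of sparse scalar priors [19]. The martingales in Lemma 1 are those of the Föllmer process. Eldan, Lehec and Shenfeld [20] use that process, and Gaussian mixtures with a rare distant component, to study the logarithmic Sobolev inequality.

### B. Outline

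Section II lists settings in which the information cost arises. Section III reviews the SE, and Section IV constructs the matched channels. The main result is in Section V, with special cases in Section VI. Section VII treats additive noise. The longer proofs are in the appendices.

## II. Examples and Applications

*Energy-limited sensing.* Let $y_i=f(z_i)+w_i$ with $w_i\sim\mathcal N(0,1)$. The energy per unknown is $E=\delta\,\mathbb Ef(Z)^2$. Since $I(Z;Y)\le\mathbb Ef(Z)^2/2$, reaching $D$ requires $E\ge2R_\delta(D)$.

*Noisy links.* If each measurement is mapped to one use of a link of capacity $C$, reaching $D$ requires $\delta C\ge R_\delta(D)$.

*Quantization.* For a scalar quantizer followed by entropy coding, $\delta I(Z;Y)=\delta H(Y)$ is the rate per unknown. The lower bound in (1) applies to all such quantizers, including those with disconnected cells.

## III. GAMP and the Fisher Curve

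Consider a channel with a standard Borel output set and $I(Z;Y)<\infty$. For $\tau\in(0,1]$ write $q=1-\tau$ and

$$P=P_\tau=qZ+\sqrt{q\tau}\,N,\tag{2}$$

with $N$ independent of $(Z,Y)$. Then $Z\mid P\sim\mathcal N(P,\tau)$. When several values of $\tau$ are needed, we take $P_\tau$ to be the value at time $q$ of a Brownian motion that equals $Z$ at time one.

The sum-product output function of [1], its derivative in $p$, and its Fisher information are

$$g_\tau=\frac{\mathbb E[Z|P,Y]-P}{\tau},\qquad \kappa_\tau=\frac{V-\tau}{\tau^2},\qquad F(\tau)=\mathbb Eg_\tau^2,$$

where $V=\mathrm{var}(Z|P,Y)$. We call $\delta F$ the *Fisher curve*. The following facts are standard.

**Lemma 1.** The function $F$ is continuous and nonincreasing. For $0<\tau'<\tau<1$,

$$I(P_\tau;Y)=\frac12\int_\tau^1F,\qquad \Gamma(\tau):=-F'(\tau)=\mathbb E\kappa_\tau^2,\tag{3}$$

$$g_\tau=\mathbb E[g_{\tau'}|P_\tau,Y],\qquad \kappa_\tau=\mathbb E[\kappa_{\tau'}|P_\tau,Y]+\mathrm{var}(g_{\tau'}|P_\tau,Y).\tag{4}$$

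The SE of sum-product GAMP is

$$\tau_0=1,\qquad \tau_{t+1}=\mathrm{mmse}(\delta F(\tau_t)).$$

We say that GAMP *reaches* $D$ if $\lim_t\tau_t\le D$.

Let $\sigma:(0,1]\to[0,\infty)$ be the inverse of mmse, so that $s=\sigma(D)$. The SE map is monotone, so the iterates never go below a point where $\delta F\le\sigma$. Reaching $D$ therefore requires

$$\delta F(\tau)\ge\min(\sigma(\tau),s),\qquad 0<\tau\le1.\tag{5}$$

The I-MMSE relation [21] gives

$$\int_0^1\min(\sigma,s)=\int_0^s\mathrm{mmse}=2R(D).\tag{6}$$

Together, (3), (5) and (6) show that $R_\delta(D)\ge R(D)$. In the other direction, a margin above $\sigma$ suffices.

**Lemma 2.** Suppose $\delta F\ge\sigma+\eta$ on $[D,1]$ for some $\eta>0$. Then GAMP reaches $D$. Moreover, there are Lipschitz scalar estimation functions and a $t\le1+2s/\eta$ for which $\|\hat{\mathbf x}^t-\mathbf x\|^2/n$ converges in probability to a limit below $D$.

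Both lemmas are proved in Appendix A.

## IV. Output Channels with a Prescribed Fisher Curve

From now on, $L=\log\delta$ and $\lambda=\log L$. Fix $v\in(0,1)$ and set $a^2=2(1-v)L$. Let $e^{\xi(z)}$ be the density of $\mathcal N(a,v)$ relative to $\mathcal N(0,1)$.

Let $\Psi:\mathbb R\to[0,\infty)$ be nonincreasing and $M$-Lipschitz, constant on $(-\infty,D]$, and zero on $[2,\infty)$. Define a channel whose output has density

$$p(y|z)=\frac{|\Psi'(y)|}{\delta a^2}\left[e^{(1-y)a^2/2}+e^{\xi(z)}\right],\qquad y\in[D,2],\tag{7}$$

and equals $0$ with the remaining probability.

A nonzero output is an alarm indicating that $z$ is near $a$. The first term in (7) adds false alarms. Their rate is set so that an alarm labeled $y$ becomes credible when the current MSE falls to about $y$.

**Theorem 1.** For large $\delta$, (7) defines a channel, and

$$\delta F(\tau)\ge\mathbb E\Psi(\tau+\nu_\tau N)-\frac CL\quad(0<\tau\le1),\qquad \delta I(Z;Y)\le\frac12\int_0^\infty\Psi+\frac CL.$$

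Here $\nu_\tau=2\sqrt{q(\tau+qv)}/a$, and $C$ depends only on $(D,v,M)$.

The proof is in Appendix B. If $\Psi(1)=0$, these two bounds and (3) give $\delta F\to\Psi$ in $L^1(0,1)$. Letting $D$ and $M$ vary, we see that the $L^1$ closure of the Fisher curves consists of all nonnegative, nonincreasing, integrable functions.

## V. Asymptotic Analysis

### A. Assumptions

We fix $D\in(0,1)$ and a prior with $\mathbb EX=0$, $\mathbb EX^2=1$ and $\mathbb EX^6<\infty$. The limit $n\to\infty$ is taken before $\delta\to\infty$.

By [22], $\mathrm{mmse}'=-\mathbb EM_2^2$ and $\mathrm{mmse}''=\mathbb E[2M_2^3-M_3^2]$, where $M_k$ is the $k$th posterior central moment. Hence $|\mathrm{mmse}'|\ge\mathrm{mmse}^2$, and both derivatives are bounded. It follows that on $[D,1]$ the derivative $\sigma'$ is Lipschitz, negative and bounded away from zero.

### B. Main Result

**Theorem 2.** Under these assumptions, the expansion (1) holds.

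The second-order term comes from the corner of $\min(\sigma,s)$ at $\tau=D$. The channels (7) smooth this corner at scale $L^{-1/2}$, and the next theorem shows that no channel does better. Put

$$h=\sqrt{2D(1-D)\lambda/L}.$$

**Theorem 3.** Consider any family of channels, indexed by $\delta\to\infty$, such that for some constant $C_0$,

$$\delta I(Z;Y)\le C_0,\qquad \delta[F(D-h)-F(D)]\le C_0h^2,\qquad \delta[F(D)-F(D+h)]\le C_0h.\tag{8}$$

Then, for every $\beta\in(0,1)$, $\delta F'\to0$ uniformly on $[D,D+\beta h]$.

Thus a Fisher curve that is flat to the left of $D$, and has no large drop nearby, stays flat for a distance $h$ to the right. The proof is in Appendix C.

*Proof of Theorem 2.* The upper bound is proved in Appendix B.

For the lower bound, take channels for which GAMP reaches $D$, and write $\delta I(Z;Y)=R(D)+\varepsilon$. We may assume $\varepsilon=O(h^2)$. The function $e=\delta F-\min(\sigma,s)$ is nonnegative by (5), and $\int_0^1e\le2\varepsilon$ by (3) and (6).

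Since $e$ is nonincreasing on $(0,D]$, it is $O(h^2)$ on $[D/2,D]$. Also, $\delta F(D+h)\ge\sigma(D+h)=s-O(h)$. Hence (8) holds.

Theorem 3 now gives $\delta F\ge s-o(h)$ on $[D,D+\beta h]$. Therefore

$$2\varepsilon\ge\int_D^{D+\beta h}(s-\sigma)-o(h^2)=\tfrac12|\sigma'(D)|\beta^2h^2-o(h^2).$$

Let $\beta\uparrow1$ and use $|\sigma'(D)|=1/|\mathrm{mmse}'(s)|$. ∎

## VI. Special Cases

### A. Gaussian Inputs

Here $\mathrm{mmse}(s)=1/(1+s)$, so

$$R_\delta(D)=\frac12\log\frac1D+\left(\frac{1-D}{2D}+o(1)\right)\frac{\log\log\delta}{\log\delta}.$$

The first term is Shannon's rate-distortion function, which no encoder and decoder can improve.

### B. Discrete Inputs

If $X$ has finite entropy, then $R(D)\uparrow H(X)$ as $D\downarrow0$. For every $D>0$, GAMP can therefore reach $D$ from outputs that convey less than $H(X)$ nats per unknown. This includes binary and sparse discrete priors for which linear measurements leave a gap between AMP and optimal estimation.

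### C. Optimal Estimators

Write $J(\tau)=I(Z;Y|P_\tau)$, so that $J'=F/2$ by (3), and let

$$\Phi(\tau)=\delta J(\tau)+\frac12\int_\tau^1\sigma.$$

Under the regularity conditions of [5, Thms. 1 and 2], if $\Phi$ has a unique minimizer $\tau_*\in[0,1]$, then no estimator has asymptotic MSE below $\tau_*$.

Suppose $0<\tau_*\le D$. Then $\delta F(\tau_*)=\sigma(\tau_*)$, and monotonicity of $F$ gives $\delta J(\tau_*)\ge\tau_*\sigma(\tau_*)/2$. Hence

$$\delta I(Z;Y)=\Phi(1)\ge\Phi(\tau_*)\ge R(\tau_*)\ge R(D).$$

The same conclusion is immediate if $\tau_*=0$. For the channels covered by [5], replacing GAMP by an estimator of unlimited complexity thus cannot lower the first term of (1).

## VII. Nonlinear Sensing Example

The example in [1] uses a sigmoid followed by Gaussian noise. We now show that a suitable sigmoid is asymptotically optimal under an energy constraint. Let $Q$ be the standard Gaussian tail function. For $\eta>0$ and a threshold $a>0$, set

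$$T(u)=\mathrm{mmse}\big(((s+\eta)u-\eta)_+\big),\qquad f(z)=a\sqrt{T\big(Q(z)/Q(a)\big)}\;\mathbf 1\{z>a\}.\tag{9}$$

**Theorem 4.** Let $y_i=f(z_i)+w_i$ with $w_i\sim\mathcal N(0,1)$, and let $\delta=(s+\eta)/(a^2Q(a))$. The energy per unknown is exactly $2R(D)+\eta$, and GAMP reaches $D$ for all sufficiently large $a$. No nonlinearity reaches $D$ with energy below $2R(D)$.

The proof is in Appendix D. For a Gaussian prior and small $\eta$, the part of $f^2$ above the threshold is approximately the logistic function $a^2/(1+se^{-a(z-a)})$.

A linear map $f(z)=bz$ has $\delta F=\delta b^2/(1+b^2\tau)<E$, so it needs $E>s$. For a Gaussian prior, the nonlinearity thus lowers the infimum of the energy from $1/D-1$ to $\log(1/D)$. For equiprobable binary inputs, any positive bit error rate is attained with $E<2\log2$, which is the Shannon limit $E_b/N_0=-1.59$ dB.

## Conclusions and Future Work

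We have found the least information that an output channel must convey for GAMP to reach a given error, together with its exact second-order term. By that term, no channel comes very close to the limit at a practical measurement ratio. Three questions remain open.

*Moderate measurement ratios.* We have not determined $R_\delta(D)$ at fixed $\delta$, and (1) is not claimed to be uniform as $D\to0$.

*Second-order energy.* Theorem 2 bounds the excess energy from below. Gaussian noise adds fluctuations to the likelihood ratios that the channel (7) does not have, so the best constant for energy may be larger.

*Other estimators.* The second-order converse concerns the SE with an i.i.d. matrix. Optimal estimation or spatial coupling may approach $R(D)$ faster.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* The variable $P_\tau$ is a Gaussian observation of $Z$ at signal-to-noise ratio $1/\tau-1$. By the law of total variance, $F=(\tau-\mathbb EV)/\tau^2$.

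We have $I(P;Y)=I(Z;P)-I(Z;P|Y)$. Applying the I-MMSE relation to both terms gives the first identity in (3). The formula for $\mathrm{mmse}'$, applied conditionally on $Y$, gives $d\,\mathbb EV/d\tau=\mathbb EV^2/\tau^2$. Hence $F'=-\mathbb E(V-\tau)^2/\tau^4$. Continuity at $\tau=1$ is continuity of the MMSE at zero signal-to-noise ratio.

Let $\rho_y$ be the density of $Z$ given $Y=y$ relative to $\mathcal N(0,1)$, and put

$$\ell_\tau(p)=\mathbb E\rho_y(p+\sqrt\tau N).$$

Then $\ell_\tau$ is the density of $(P,Y)$ relative to the product of its marginals. Also $g_\tau=\ell_\tau'/\ell_\tau$ and $\kappa_\tau+g_\tau^2=\ell_\tau''/\ell_\tau$.

Given $P_\tau=p$ and $Y=y$, the variable $P_{\tau'}$ has density $\ell_{\tau'}(\cdot)/\ell_\tau(p)$ relative to $\mathcal N(p,\tau-\tau')$. Differentiation commutes with Gaussian convolution, so $\ell'/\ell$ and $\ell''/\ell$ are martingales as $\tau$ decreases. This is (4). ∎

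*Lemma 2.* While $\tau_t\ge D$, we have $\sigma(\tau_{t+1})\ge\sigma(\tau_t)+\eta$. This proves the first claim.

For the second, write GAMP with estimation functions $G_t,U_t$, started from zero, as

$$\mathbf p^t=\mathbf A\hat{\mathbf x}^t-b_t\hat{\mathbf s}^{t-1},\quad \hat{\mathbf s}^t=G_t(\mathbf p^t,\mathbf y),\quad \mathbf r^t=\mathbf A^T\hat{\mathbf s}^t-c_t\hat{\mathbf x}^t,\quad \hat{\mathbf x}^{t+1}=U_t(\mathbf r^t),$$

where $b_t=\mathbb EU_{t-1}'$ and $c_t=\delta\,\mathbb E\partial_pG_t$ are computed from the SE.

Suppose $y_i=\varphi(z_i,w_i)$ with i.i.d. uniform $w_i$, and that $\varphi,G_t,U_t$ are Lipschitz. The SE theorem [2], [3, Sec. 4] states that $(x_j,r_j^t)$ converges empirically, with second moments, to $(X,\alpha_tX+\gamma_tN)$, where

$$\alpha_t=\delta\,\frac{\mathbb E[G_t(P,Y)(Z-\mathbb E[Z|P])]}{\mathrm{var}(Z|P)},\qquad\gamma_t^2=\delta\,\mathbb EG_t(P,Y)^2.$$

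Here $(Z,P)$ is centered Gaussian with the limiting second moments of $(x_j,\hat x_j^t)$.

For smooth compactly supported $G_t,U_t$, this extends to any channel. Represent the channel by a measurable $\varphi$ with values in $[0,1]$, and approximate $\varphi$ in $L^2$ by Lipschitz functions. The SE parameters converge. The limiting value of $\|\mathbf y-\tilde{\mathbf y}\|^2/m$ tends to zero, where $\tilde{\mathbf y}$ is the output of the approximating channel. Since $\|\mathbf A\|$ is bounded with high probability, any fixed number of iterations is stable under these perturbations.

Now suppose $\mathbb EX\hat X_t=\mathbb E\hat X_t^2=1-\tau$, with $\tau\ge D$. Choose $G_t$ close to $g_\tau$ in $L^2$, so that $\alpha_t^2/\gamma_t^2$ is close to $\delta F(\tau)$. Choose $U_t$ close to the posterior mean, and scale it so that $\mathbb EX\hat X_{t+1}=\mathbb E\hat X_{t+1}^2$. The new MSE $\tau^+$ can then be made to satisfy $\sigma(\tau^+)\ge\sigma(\tau)+\eta/2$. Iterating proves the claim. ∎

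## Appendix B. Achievability

### A. Proof of Theorem 1

We have $\sup e^\xi=\delta/\sqrt v$ and $e^{a^2/2}\le\delta$. The total mass of (7) is therefore $O(1/L)$, so the channel is well defined.

Let $r(p)=\mathbb Ee^{\xi(p+\sqrt\tau N)}$, and let $\mathbb E^*$ denote expectation after tilting the law of $P$ by $r$. Dropping the contribution of the output $0$ to the Fisher information gives

$$\delta F(\tau)\ge\frac1{a^2}\mathbb E^*\left[\Big(\frac{r'}r\Big)^2\int\frac{|\Psi'(y)|\,r}{r+e^{(1-y)a^2/2}}\,dy\right]=\frac1{a^2}\mathbb E^*\left[\Big(\frac{r'}r\Big)^2\Psi(\Theta)\right].$$

Here $\Theta=1-2(\log r+\Xi)/a^2$, and $\Xi$ is an independent standard logistic variable.

Put $k=\tau+qv\in[v,1]$. Under the tilt, $P=qa+\sqrt{qk}\,N$, and direct calculation gives

$$\log r=\frac{qa^2}2+a\sqrt{qk}\,N+\frac{(k-1)N^2-\log k}2,\qquad \frac{r'}r=a-(1-v)\sqrt{q/k}\,N.$$

Thus $\Theta=\tau-\nu_\tau N+O\big((1+N^2+|\Xi|)/a^2\big)$. Since $\Psi$ is Lipschitz,

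$$\mathbb E^*\Psi(\Theta)=\mathbb E\Psi(\tau+\nu_\tau N)+O(a^{-2}),\qquad \mathbb E^*[N\Psi(\Theta)]=O(a^{-1}).$$

Expanding $(r'/r)^2$ proves the first bound.

For the second, bound $I(Z;Y)$ by the mean divergence from the output law obtained by deleting $e^\xi$ from (7). The output $0$ contributes a nonpositive term. With $B_y=e^{(1-y)a^2/2}$,

$$\delta I(Z;Y)\le\frac1{a^2}\int|\Psi'(y)|\;\mathbb E\big[(B_y+e^\xi)\log(1+e^\xi/B_y)\big]\,dy.$$

In the expectation, the term multiplied by $B_y$ is at most $\mathbb Ee^\xi=1$. In the other term, tilt by $e^\xi$. Then

$$\log(e^\xi/B_y)=ya^2/2+a\sqrt v\,N+O(1+N^2).$$

Since $y\ge D$, that term is at most $ya^2/2+C$. Finally, $\int y|\Psi'(y)|\,dy=\int_0^\infty\Psi$. ∎

### B. The Upper Bound in Theorem 2

Extend $\sigma$ from $[D,1]$ to a $C^1$ function $\bar\sigma$ on $\mathbb R$ that is affine on each side of this interval. Put $h_v=\nu_D\sqrt\lambda$. Define $\Delta$ as follows:

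- $\Delta=s-\bar\sigma$ on $(-\infty,D+h_v]$;
- $\Delta$ decreases linearly to zero on $[D+h_v,D+(1+v)h_v]$;
- $\Delta=0$ afterwards.

Take $\Psi=(\bar\sigma+\Delta+C_1/L)_+$. For large $\delta$, this function satisfies the hypotheses of Theorem 1, with $M$ independent of $\delta$ and $C_1$.

Fix $\tau\in[D,1]$ and let $S=\tau+\nu_\tau N$. Since $\bar\sigma'$ is Lipschitz, $\mathbb E\bar\sigma(S)\ge\sigma(\tau)-C/L$. We claim that $\mathbb E\Delta(S)\ge-C/L$. This is trivial at $\tau=1$. For $\tau<1$, consider three ranges.

1. On $S>D+h_v$, we have $\Delta\ge0$.
2. For $0\le u\le h_v$, the density of $S$ at $D+u$ is at least its density at $D-u$. Also $\Delta(D+u)\ge0$ and $\Delta(D+u)+\Delta(D-u)\ge-Cu^2$. So the range $|S-D|\le h_v$ contributes at least $-C\,\mathbb E(D-S)_+^2\ge-C/L$.
3. We have $\nu_\tau\le\nu_D+C(\tau-D)/a$. So for large $\delta$, the event $S<D-h_v$ implies $N<-\sqrt\lambda$. This range contributes at least $-C\nu_\tau e^{-\lambda/2}\ge-C/L$.

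This proves the claim. For a large enough constant $C_1$, Theorem 1 gives $\delta F\ge\sigma+1/L$ on $[D,1]$. By Lemma 2, GAMP reaches $D$, and it does so in $O(\log\delta)$ iterations.

By Theorem 1 and (6),

$$\delta I(Z;Y)\le R(D)+\frac{1+v}4|\sigma'(D)|h_v^2+O(1/L),\qquad h_v^2=\frac{2(1-D)(D+(1-D)v)}{1-v}\cdot\frac\lambda L.$$

Let $\delta\to\infty$ and then $v\to0$. ∎

## Appendix C. Proof of Theorem 3

We split $\Gamma=\mathbb E\kappa_\tau^2$ at the level $|\kappa_\tau|=K:=L^{1/4}$. The part below $K$ is controlled by (4). The part above $K$ is compared with a mixture of Gaussian functions of $\tau$, none of which can be too narrow.

Throughout, $\tau\in\mathcal W=[D-h,D+h]$. Constants depend only on $D$ and $C_0$, and in the last step on $\beta$.

An event is called *negligible* if its probability is $O(L^{-10}/\delta)$. Since $V\le\mathbb E[Z^2|P,Y]$, both $V$ and $P^2$ have exponential tails. Truncating them at $CL$ shows that a negligible event contributes $O(L^{-8}/\delta)$ to $\mathbb E\kappa_\tau^2$ and to $\mathbb EP^4$.

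### A. Moderate Values of $\kappa$

Let $\chi(u)=u^2$ for $|u|\le K$, and $\chi(u)=2K|u|-K^2$ otherwise. This function is convex, $2K$-Lipschitz and at most $u^2$.

By (8), some $\tau'\in(D-h,D)$ has $\delta\Gamma(\tau')\le C_0h$. For $\tau\in[D,D+h]$, (4) and Jensen's inequality give

$$\delta\,\mathbb E[\kappa_\tau^2;|\kappa_\tau|\le K]\le\delta\,\mathbb E\chi(\kappa_\tau)\le\delta\Gamma(\tau')+2K\delta[F(\tau')-F(\tau)]=O(Kh)=o(1).\tag{10}$$

### B. Splitting the Posterior

Take $\rho_y$ and $\ell=\ell_\tau$ as in Appendix A, and let $\mathcal R=\{(z,y):\rho_y(z)>2\}$.

The information $I(Z;Y)$ is the integral of $\rho\log\rho-\rho+1\ge0$ against the product of the marginals. On $\mathcal R$, this integrand is at least a constant times $\rho$. Hence

$$\Pr(\mathcal R)\le C/\delta.$$

Similarly, $I(P;Y)\le C_0/\delta$ shows that $\{\ell<1/2\}$ has product measure at most $C/\delta$. So $\{\ell<L^{-10}\}$ is negligible.

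Write $\ell=\ell_r+\ell_b$ for the contributions of $\mathcal R$ and its complement. Then $\pi=\ell_r/\ell$ equals $\Pr(\mathcal R|P,Y)$. Let $\mathbb E_r$ and $\mathbb E_b$ denote posterior expectations conditioned further on $\mathcal R$ and on its complement.

Let $\mu_y$ be the law of $Z$ given $Y=y$ restricted to $\mathcal R$, and let $\omega_y$ be its total mass. With $\bar z=p/q$,

$$\ell_r(p)=\tau^{-1/2}e^{p^2/2q}\int e^{-q(z'-\bar z)^2/2\tau}\,\mu_y(dz').\tag{11}$$

Off $\mathcal R$, the posterior has density at most $2/\ell_b$ relative to $\mathcal N(p,\tau)$. Jensen's inequality applied to $e^{(Z-p)^2/4\tau}$ gives

$$\mathbb E_b(Z-p)^2\le4\log(3/\ell_b).\tag{12}$$

Compare $Z$ with the variable that equals $\bar z$ on $\mathcal R$ and $p$ elsewhere. Using (12) and $\ell_b=(1-\pi)\ell$, we obtain, on $\{\ell\ge L^{-10}\}$,

$$V\le2\pi(1-\pi)\bar z^2+2\zeta+C\lambda,\qquad\zeta=\mathbb E[(Z-\bar z)^2\mathbf 1_{\mathcal R}\,|\,P,Y].$$

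By (2), $Z-P/q$ is Gaussian and independent of $(Z,Y)$. So $\mathbb E\zeta^{80}\le C/\delta$, and $\{\zeta>\sqrt K\}$ is negligible.

Recall that $-1/\tau\le\kappa_\tau\le V/\tau^2$. Outside negligible events, $|\kappa_\tau|>K$ therefore forces $K<\kappa_\tau\le C_2\pi(1-\pi)\bar z^2$, for a constant $C_2$. Define

$$\mathcal E=\{\ell\ge L^{-10},\ C_2\pi(1-\pi)\bar z^2>K\}.$$

This event depends only on $(P,Y)$. Since $\pi^2\le\Pr(\mathcal R|P,Y)$,

$$\mathbb E[\kappa_\tau^2;|\kappa_\tau|>K]\le C\,\mathbb E[\bar z^4;\mathcal R\cap\mathcal E]+O(L^{-8}/\delta).\tag{13}$$

### C. Posterior Odds on the Rare Set

Given $z$, parametrize $p=qz+\sqrt{q\tau}\,u$, so that the actual observation has $u=N$. Let $\mathcal G$ be the set of $(z,y)\in\mathcal R$ such that:

1. $L^{2/9}\le z^2\le2L+20\lambda$;
2. $\mu_y\big([\lfloor z\rfloor,\lfloor z\rfloor+1)\big)\ge L^{-11}\omega_y>0$;
3. $\ell_b(p)\ge L^{-11}$ for some $\tau\in\mathcal W$ and some $|u|\le5\sqrt\lambda$.

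The set $\mathcal G$ does not depend on $\tau$. Up to a negligible event,

$$\mathcal R\cap\mathcal E\subseteq\{(Z,Y)\in\mathcal G,\ |N|\le5\sqrt\lambda,\ \pi(1-\pi)\ge1/L\}.\tag{14}$$

To see this, note first that $\{Z^2>2L+20\lambda\}$ and $\mathcal R\cap\{|N|>5\sqrt\lambda\}$ are negligible. Only $O(\sqrt L)$ unit intervals remain, so condition 2 fails on $\mathcal R$ with probability at most $C\sqrt L\,L^{-11}\Pr(\mathcal R)$.

On the rest of $\mathcal R\cap\mathcal E$, we have $K/C_2\le\bar z^2\le3L$. This gives the lower bound in condition 1, and it gives $\pi(1-\pi)\ge1/L$. Then $\ell_b=(1-\pi)\ell\ge L^{-11}$, which is condition 3.

Now fix $(z,y)\in\mathcal G$, and let $\tau\in\mathcal W$ and $|u|\le8\sqrt\lambda$ be arbitrary. Since $|z|h=O(\sqrt\lambda)$, all the resulting points $p$ lie within $O(\sqrt\lambda)$ of one another.

At the point supplied by condition 3, at least half of the integral defining $\ell_b$ comes from within distance $C\sqrt\lambda$, because $\rho_y\le2$ off $\mathcal R$. On that range, the Gaussian kernels for any two choices of $(\tau,u)$ differ by a factor of at most $L^C$. Hence $L^{-C}\le\ell_b\le2$ for every choice. By (12), $\mathbb E_bZ=p+O(\sqrt\lambda)$.

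By condition 2, the integral in (11) lies between $L^{-C}\omega_y$ and $\omega_y$. Therefore $\mathbb E_re^{q(Z-\bar z)^2/2\tau}\le L^C$, and so $\mathbb E_rZ=\bar z+O(\sqrt\lambda)$.

Define

$$T=1+\frac{2\log\omega_y}{z^2},\qquad\nu=\frac{2\sqrt{D(1-D)}}z,\qquad u_\tau=\frac{\tau-T}\nu.$$

We have $p^2/2q=qz^2/2+\sqrt{D(1-D)}\,zu+O(\lambda)$. The preceding estimates then give

$$\log\frac\pi{1-\pi}=\sqrt{D(1-D)}\;z\,(u-u_\tau)+O(\lambda),\qquad g_\tau=\pi z+O(\sqrt\lambda).\tag{15}$$

### D. Comparison with a Gaussian Mixture

Let $\phi$ be the standard normal density, and put

$$H(\tau)=\mathbb E\big[|Z|^3\phi(u_\tau);\ (Z,Y)\in\mathcal G\big].$$

Set $b=C_3\lambda/|z|$, with $C_3$ a large constant. By condition 1, $b\sqrt\lambda\to0$. So $\phi$ varies by a bounded factor on $[u_\tau-b,u_\tau+b]$ whenever $|u_\tau|\le7\sqrt\lambda$.

On the event in (14), (15) forces $|N-u_\tau|\le b$, and we have $\bar z^4\le CZ^4$. Given $(Z,Y)$, that event thus has probability at most $Cb\,\phi(u_\tau)$. By (13),

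$$\mathbb E[\kappa_\tau^2;|\kappa_\tau|>K]\le C\lambda H(\tau)+O(L^{-8}/\delta).\tag{16}$$

For a reverse bound, suppose $|u_\tau|\le7\sqrt\lambda$. By (15), $\pi$ is below $0.1$ at one end of $[u_\tau-b,u_\tau+b]$ and above $0.9$ at the other. Hence $g_\tau$ changes by at least $|z|/2$ across this interval. Since $\partial_ug_\tau=\sqrt{q\tau}\,\kappa_\tau$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\kappa_\tau^2\,|\,Z=z,Y=y]\ge c\,\phi(u_\tau)\,z^2/b\ge c'|z|^3\phi(u_\tau)/\lambda.$$

Pairs with $|u_\tau|>7\sqrt\lambda$ contribute $O(L^{-8}/\delta)$ to $H$. Therefore

$$H(\tau)\le C\lambda\,\Gamma(\tau)+O(L^{-8}/\delta),\qquad\tau\in\mathcal W.\tag{17}$$

### E. Log-Convexity

We may assume $H\not\equiv0$. On $\mathcal G$, condition 1 gives

$$\nu^2\ge\nu_0^2:=\frac{4D(1-D)}{2L+20\lambda},\qquad \frac{h^2}{\nu_0^2}=(1+o(1))\lambda.$$

Each function $\phi(u_\tau)e^{(\tau-D)^2/2\nu_0^2}$ is therefore log-convex in $\tau$. Mixtures of log-convex functions are log-convex. With $\tilde H(r)=\delta H(D+rh)$, it follows that $\log\tilde H(r)+h^2r^2/2\nu_0^2$ is convex.

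Let $\alpha=(1-\beta)/3$. By (8), (17) and the mean value theorem, there are points $r_-\in[-\alpha,0]$ and $r_+\in[\beta+\alpha,\beta+2\alpha]$ with

$$\tilde H(r_-)\le L^{-1/2+o(1)},\qquad\tilde H(r_+)\le L^{o(1)}.$$

For $r\in[0,\beta]$, convexity gives

$$\log\tilde H(r)\le-\frac\lambda2(r_+-r)\left[\frac1{r_+-r_-}-(r-r_-)\right]+o(\lambda)\le-\alpha^2\lambda+o(\lambda).$$

The last step uses $r_+-r\ge\alpha$, $r_+-r_-\le1$ and $r-r_-\le1-2\alpha$.

Thus $\lambda\delta H\to0$ uniformly on $[D,D+\beta h]$. By (10) and (16), $\delta\Gamma\to0$ uniformly there. ∎

## Appendix D. Proof of Theorem 4

The converse follows from $E\ge2R_\delta(D)\ge2R(D)$.

For achievability, let $U=f(Z)$, $Y=U+W$ and $B=\{Z>a\}$. Given $B$, the ratio $Q(Z)/Q(a)$ is uniform on $(0,1)$. So for $0<\tau<1$,

$$(s+\eta)\Pr(U^2>\tau a^2\,|\,B)=\psi(\tau):=\eta+\min(\sigma(\tau),s).\tag{18}$$

Integrating (18) and using (6) gives $E=2R(D)+\eta$.

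Fix $\tau\in(0,1)$ and put $\theta=\Pr(B|P)=Q((a-P)/\sqrt\tau)$. Relative to $\mathcal N(0,1)$, the density of $Y$ given $P$ is $\Lambda=1-\theta+\theta\Lambda_B$, where $\Lambda_B$ is the density given $P$ and $B$. Then

$$J(\tau)=I(Z;Y|P)=\tfrac12\mathbb EU^2-\mathbb E\log\Lambda.$$

Off $B$, we have $Y=W$. Jensen's inequality and $(1-\theta)\log(1-\theta)\ge-\theta$ give $-Q(a)\le\mathbb E[\log\Lambda;B^c]\le0$.

On $B$, the following estimates hold in $L^1$ of the conditional law:

$$\log\theta=-\tau a^2/2+O(a),\qquad\log(1-\theta)=O(a),\qquad\log\Lambda_B=U^2/2+O(a).$$

The first two follow from $a-P=\tau a-q(Z-a)-\sqrt{q\tau}\,N$ and $-\log Q(u)=u_+^2/2+O(\log(2+|u|))$.

For the third, write $\log\Lambda_B=U^2/2+UW-\imath$, where $\imath$ is the information density of $(U,Y)$ given $P$ and $B$. Its mean is at most $\frac12\log(1+a^2)$, and its negative part has mean at most one.

Hence $\log\Lambda=\frac12(U^2-\tau a^2)_++O(a)$ in the same sense. By (18), as $a\to\infty$,

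$$2\delta J(\tau)=(s+\eta)\,\mathbb E[\min(U^2/a^2,\tau)\,|\,B]+O(1/a)\longrightarrow\int_0^\tau\psi.$$

The functions $2\delta J$ are concave with derivative $\delta F$, and $\psi$ is continuous. So $\delta F\to\psi$ uniformly on compact subsets of $(0,1)$.

It remains to treat $\tau$ near one. By Cauchy–Schwarz,

$$F(1)=\mathbb E\big[\mathbb E[Z|Y]^2\big]\ge\frac{\mathbb E[Z;Y>a]^2}{\Pr(Y>a)}.$$

The denominator is at most $2Q(a)$. Since $\Pr(U=a\,|\,B)=\eta/(s+\eta)$,

$$\mathbb E[Z;Y>a]=\mathbb E\big[Z\,(\Pr(Y>a|Z)-Q(a))\big]\ge aQ(a)\,\frac\eta{s+\eta}\Big(\frac12-Q(a)\Big).$$

So $\delta F(1)\ge c_0:=\eta^2/(9(s+\eta))$ for large $a$.

Choose $\bar\tau\in(D,1)$ with $\sigma(\bar\tau)\le c_0/2$. Monotonicity gives $\delta F\ge\sigma+c_0/2$ on $[\bar\tau,1]$. Uniform convergence gives $\delta F\ge\sigma+\eta/2$ on $[D,\bar\tau]$ for large $a$. Lemma 2 completes the proof. ∎
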